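\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{co}{Corollary}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newtheorem{pro}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cM}{{\cal M}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Pc}{{\rm P}_{\rm c}}

\begin{document}
\title{Exponent and Prefactor of the Correct Probability of Decoding for Memoryless Channels with Input Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest correct probability of decoding over all codes that obey an input cost constraint at a rate above the capacity. Oohama determined its exponent $G$ for discrete memoryless channels. We let the input set be finite and the output set arbitrary. We assume that $G$ has slope $\rho\in(0,1)$ at the given rate, and we impose linear independence, strict complementarity and nonlattice conditions. We then give an explicit sequence of order $n^{-(1-\rho)/2}\e^{-nG}$ such that the ratio of the optimal correct probability to it is asymptotically between $1$ and $1.13$. The ratio tends to one if the log-likelihood ratios have a finite accumulation point, as in Gaussian noise. It also tends to one for binary input channels with a zero transition probability. For binary input channels with $k$ likelihood ratios it is asymptotically $1+O(k^{-2})$. Our codes use a Gaussian mixture of compositions. In the accumulation case, constant composition codes lose a constant factor whenever the optimal input distribution uses at least four letters. Finally, without the regularity conditions, we prove that Oohama's lower bound is the optimal exponent for arbitrary input and output sets, provided that the channel has densities and the cost level exceeds the infimum of the cost.
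\end{abstract}

\section{Introduction}

At rates above the capacity of a discrete memoryless channel (DMC), the correct probability of decoding vanishes exponentially in the block length $n$. Arimoto \cite{Ar} gave a lower bound on the exponent, and Dueck and K\"orner \cite{DK} found its exact value. Oohama \cite{Oh} determined the exponent for DMCs with input cost. For general memoryless channels (GMCs) he proved a lower bound and left its tightness open. Tightness is known for the Gaussian channel \cite{OhG} and, without cost, for arbitrary inputs and finite outputs \cite{MO}. Joudeh and Tan \cite{JT} recently identified, for DMCs without cost, the rate at which the slope of the exponent reaches one.

Less is known about the factor in front of the exponential. Let $\rho$ be the slope of the exponent. Cheng and Nakibo\u{g}lu \cite{CN} bounded this factor by $O(n^{-(1-\rho)/2})$ for constant composition codes. They noted that the bound extends to Gaussian and R\'enyi symmetric channels, and named the removal of symmetry as the main challenge. Saddlepoint approximations of the converse for symmetric channels appear in \cite{VV}. Barman and Fawzi \cite{BF} proved that the optimal correct probability is at least $1-1/\e$ times the meta-converse of \cite{PPV}. This leaves a gap of about $1.58$ and does not evaluate either side.

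In this paper we strengthen the main theorem of \cite{Oh} as follows. Items 1--3 assume a finite input set, $0<\rho<1$, and the conditions (C1)--(C3) of Section \ref{sec:main}. No symmetry of the channel is assumed.
\begin{itemize}
\item[1.] We determine the optimal correct probability over all codes, including its leading constant, to within a factor $1.13$ (Theorem \ref{th:main}).
\item[2.] The factor decreases to one as the output becomes finer. For the channels of Corollary \ref{co:exact} we obtain an asymptotic equality.
\item[3.] For those channels, constant composition codes are strictly suboptimal when the optimal input distribution uses at least four letters (Theorem \ref{th:cc}).
\item[4.] The lower bound of \cite{Oh} is the optimal exponent of every GMC with densities, at every cost level above the infimum of the cost (Theorem \ref{th:gmc}).
\end{itemize}
For a DMC with strictly positive entries our two constants do not coincide. Items 1--3 do not cover lattice channels, such as the binary symmetric channel, or rates with $\rho=1$.

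Our proofs use several earlier ideas. The random coding analysis follows the local limit approach of Honda \cite{Ho}, who treated i.i.d.\ ensembles below the capacity. Moulin \cite{Mo} used input perturbations of order $n^{-1/2}$ at fixed error probability, and Polyanskiy \cite{Po} showed the importance of non-product output distributions in the meta-converse. To go beyond that type of converse, we view the largest likelihoods as a competing particle system in the sense of \cite{RA,AA}. We prove an analogue of Talagrand's positivity principle \cite{Ta} for this system. We then make a comparison of Slepian type \cite{Sl}, using Lindeberg's replacement of a smoothed maximum as in \cite{Ch}.

\section{The Correct Probability of Decoding}

\subsection{Memoryless Channels with Input Cost}

Let $\cX$ and $\cY$ be measurable spaces. The channel is a jointly measurable density $W(y|x)$ with respect to a $\sigma$-finite measure $\nu$ on $\cY$. Let $c:\cX\to[0,\infty)$ be a measurable cost function, and assume $\Gamma>\Gamma_0:=\inf_xc(x)$. Set
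$$
{\cal S}_\Gamma^{(n)}:=\Bigl\{x^n:\sum_{t=1}^nc(x_t)\le n\Gamma\Bigr\},\qquad M:=\lceil\e^{nR}\rceil .
$$
A code is a list $x^n(1),\dots,x^n(M)$ of elements of ${\cal S}_\Gamma^{(n)}$. Repetitions are allowed, as in the direct part of \cite{Oh}. With equiprobable messages and the best decoder, the correct probability is
$$
\Pc^{(n)}=\frac1M\int\max_mW^n(y^n|x^n(m))\,\nu^n(\dd y^n).
$$
Let $\Pc^*(n)$ be its supremum over all codes. More messages cannot increase this supremum. Hence concatenation of codes shows that
$$
G^*(R,\Gamma|W):=\lim_{n\to\infty}-\frac1n\log\Pc^*(n)
$$
exists and that $\Pc^*(n)\le\e^{-nG^*(R,\Gamma|W)}$ for every $n$.

\subsection{Previous Results}

For $\mu\ge0$, $\rho\in[0,1)$ and a probability measure $q$ on $\cX$, define
\begin{align}
J^{(\mu,\rho)}(q|W)&:=\log\int\Bigl[\int q(\dd x)\bigl\{W(y|x)\e^{-\mu\rho c(x)}\bigr\}^{\frac1{1-\rho}}\Bigr]^{1-\rho}\nu(\dd y),\label{eq:J}\\
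G_{\rm AR}(R,\Gamma|W)&:=\sup_{\mu\ge0,\;0\le\rho<1}\Bigl\{\rho(R-\mu\Gamma)-\sup_qJ^{(\mu,\rho)}(q|W)\Bigr\}.\label{eq:G}
\end{align}

\begin{Th}[Oohama \cite{Oh}]\label{th:oh}
For every DMC, every $R\ge0$ and every $\Gamma>\Gamma_0$, we have $G^*(R,\Gamma|W)=G_{\rm AR}(R,\Gamma|W)$.
\end{Th}

For GMCs on the real line, \cite{Oh} proves $G^*\ge G_{\rm AR}$.

\section{Main Results}\label{sec:main}

Except in Theorem \ref{th:gmc} and its proof, we assume that $\cX$ is finite, that $R>0$, and that the supremum in (\ref{eq:G}) is attained at a pair $(\mu,\rho)$ with $0<\rho<1$. For a DMC this holds between the capacity and the rate at which the slope of the exponent reaches one. We write
$$
r:=1-\rho,\quad s:=\mu\rho,\quad J:=\max_qJ^{(\mu,\rho)}(q|W),\quad \rho!:=\int_0^\infty t^\rho\e^{-t}\dd t .
$$

\subsection{The Tilted Channel}

For a maximizer $P$ with support $\cX_+$, define
$$
Q(y):=\e^{-J}\Bigl[\sum_xP(x)\{W(y|x)\e^{-sc(x)}\}^{1/r}\Bigr]^r,\qquad
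\ell_x(y):=\Bigl\{\frac{W(y|x)\e^{-sc(x)-J}}{Q(y)}\Bigr\}^{1/r}.
$$
Then $Q$ is a probability density and $\sum_xP(x)\ell_x=1$. Set $\imath(x,y):=\log\ell_x(y)$ and $\delta(x):=-\log\E_Q\ell_x$.

\begin{pr}\label{pr:tilt}
The maximizer $P$ can be chosen so that the following hold.
\begin{itemize}
\item[a)] Each $W(\cdot|x)$ is absolutely continuous with respect to $Q$. We have $\delta(x)\ge0$, with equality on $\cX_+$.
\item[b)] If $(X,Y)$ has density $P(x)\ell_x(y)Q(y)$, then $\E\,\imath(X,Y)=R$ and $\E c(X)\le\Gamma$. The latter is an equality if $\mu>0$.
\end{itemize}
\end{pr}

The proof is in Appendix \ref{ap:pr}. We fix such a $P$ and this pair $(X,Y)$, and we delete the outputs with $Q(y)=0$. We assume the following conditions.
\begin{itemize}
\item[(C1)] The functions $\ell_x$, $x\in\cX_+$, are linearly independent in $L^2(Q)$.
\item[(C2)] We have $\delta(x)>0$ for $x\notin\cX_+$. If $\mu=0$, then $\E c(X)<\Gamma$.
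\item[(C3)] If $\theta\in\mathbb R$, $\omega\in\mathbb R^{\cX_+}$, and $\exp\{{\rm i}[\omega(X)+\theta\imath(X,Y)]\}$ is almost surely a function of $Y$, then $\theta=0$ and $\e^{{\rm i}\omega}$ is constant.
\end{itemize}
When $|\cX|=2$, (C1) and the first half of (C2) are automatic. In that case (C3) says that the finite values of the log-likelihood ratio do not lie in an arithmetic progression.

\subsection{The Prefactor}

The rounding forced by the cost constraint is measured by
$$
\Delta(x^n):=\sum_t\delta(x_t)+\frac sr\Bigl(n\Gamma-\sum_tc(x_t)\Bigr),\qquad
\Delta_n:=\min_{x^n\in{\cal S}_\Gamma^{(n)}}\Delta(x^n)\ge0 .
$$
For example, $\Delta_n=0$ for large $n$ if $\mu=0$. If $\cX=\{0,1\}$ and $c(x)=x$, then $r\Delta_n=s(n\Gamma-\lfloor n\Gamma\rfloor)$. By a composition we mean a vector of letter counts. Set
$$
\cU:=\Bigl\{u\in\mathbb R^{\cX_+}:\sum_xu(x)=0,\ \mu\sum_xu(x)c(x)=0\Bigr\}.
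$$

\begin{pr}\label{pr:comp}
The sequence $\Delta_n$ is bounded. For each $u\in\cU$ there are compositions $nP+\sqrt n\,u+o(\sqrt n)$ that obey the cost constraint and have $\Delta=\Delta_n+o(1)$. Their counts outside $\cX_+$ are bounded and do not depend on $u$.
\end{pr}

The proof is in Appendix \ref{ap:pr}. Let $b=(b_1,\dots,b_d)$ be an orthonormal basis in $L^2(Q)$ of the span of $\E[\imath|Y]-R$ and $\ell_x-1$, $x\in\cX_+$. These functions have mean zero. They are bounded because $\ell_x\le1/P(x)$. Set
$$
\xi:=(b(Y),\imath(X,Y)),\quad \Lambda_0:=\E\,\Cov(\xi|X),\quad Du:=\sum_{x\in\cX_+}u(x)\E[\xi|X=x].
$$
Let $\Sigma$ be a positive semidefinite matrix with range in $\cU$. Let $\sigma_\Sigma^2$ be the last diagonal entry of $\Lambda_0+D\Sigma D^{\sf T}$, and let $A_\Sigma$ be the Schur complement of that entry. Define
\begin{align}
K(\Sigma)&:=\frac{(\det A_\Sigma)^{\rho/2}}{(2\pi\sigma_\Sigma^2)^{r/2}\sqrt{\det(\rho A_\Sigma+rI)}},\qquad K:=\sup_\Sigma K(\Sigma),\label{eq:K}\\
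\Phi_n&:=\frac{\rho!}{\rho}\,K\,\e^{-r\Delta_n}\,n^{-r/2}\,\e^{-nG_{\rm AR}(R,\Gamma|W)}.\notag
\end{align}
Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $p_u(\eta)$ be the density of ${\cal N}(Du,\Lambda_0)$ at the point $(\eta,0)$, and let $p_\Sigma$ be the average of $p_u$ over $u\sim{\cal N}(0,\Sigma)$.

\begin{pr}\label{pr:K}
$\quad$
\begin{itemize}
\item[a)] The matrix $\Lambda_0$ is positive definite. The map $u\mapsto\sum_xu(x)\E[b(Y)|X=x]$ is injective on the zero-sum vectors of $\mathbb R^{\cX_+}$. The supremum $K$ is attained at some $\Sigma^*$.
\item[b)] The function $f:=p_{\Sigma^*}/\phi$ satisfies
\begin{equation}\label{eq:saddle}
\int f^r\phi=K,\qquad \int f^{-\rho}p_u\le K\quad\mbox{for all }u\in\cU .
\end{equation}
\item[c)] We have $\int\phi^\rho p_u^r\le K(0)$ for all $u\in\cU$. If $\dim\cU\ge2$, then $K(0)<K$.
\end{itemize}
\end{pr}

The proof is in Section \ref{sec:K}.

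\subsection{Statement of the Theorems}

Let $\cY_+:=\{y:W(y|x)>0\mbox{ for all }x\in\cX\}$. Call $B\subseteq\cY_+$ a {\it $\tau$-cell} if the vector $(\imath(x,\cdot))_{x\in\cX_+}$ is not $Q$-a.e.\ constant on $B$ and each of its components oscillates by at most $\tau$ on $B$. Let $\tau_W$ be the infimum of those $\tau$ for which a $\tau$-cell exists. Thus $\tau_W=0$ if the law of this vector on $\cY_+$ has a support with a finite accumulation point. This is the case for every finite constellation in Gaussian noise.

When $\cX=\{0,1\}$, let $k$ be the size of the support of the law of $\log[W(Y|1)/W(Y|0)]$. We also put $k=\infty$ if this variable is infinite with positive probability. By (C3), $k\ge3$.

\begin{Th}\label{th:main}
Assume that $\cX$ is finite, that $0<\rho<1$, and that (C1)--(C3) hold. Then
$$
1\le\liminf_{n\to\infty}\frac{\Pc^*(n)}{\Phi_n}\le\limsup_{n\to\infty}\frac{\Pc^*(n)}{\Phi_n}\le\Theta,
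$$
where $\Theta$ is the smallest of the following numbers that apply.
\begin{itemize}
\item[a)] The number $1/\rho!$, which is less than $1.13$.
\item[b)] If $\tau_W<1/16$, the number $1+C_\rho\sqrt{\tau_W}\log(1/\tau_W)$, read as $1$ when $\tau_W=0$. Here $C_\rho$ depends only on $\rho$.
\item[c)] If $|\cX|=2$, the number $1+\frac18\lfloor(k-1)/2\rfloor^{-2}$, read as $1$ when $k=\infty$.
\end{itemize}
\end{Th}

For example, part c) gives $\Theta<1.014$ for $k=8$ and $\Theta<1.003$ for $k=16$.

\begin{co}\label{co:exact}
Under the assumptions of Theorem \ref{th:main}, we have $\Pc^*(n)=(1+o(1))\Phi_n$ if $\tau_W=0$, or if $|\cX|=2$ and $k=\infty$. The second case includes binary input DMCs with an output that only one of the inputs can produce.
\end{co}

Let ${\rm P}_{\rm cc}^*(n)$ be the optimal correct probability over constant composition codes, with the composition also optimized.

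\begin{Th}\label{th:cc}
Under the assumptions of Theorem \ref{th:main},
$$
\limsup_{n\to\infty}{\rm P}_{\rm cc}^*(n)/\Pc^*(n)\le\Theta K(0)/K .
$$
The right side is less than one if $\Theta=1$ and $\dim\cU\ge2$. In particular this holds if $\tau_W=0$ and $|\cX_+|\ge4$.
\end{Th}

Our last theorem needs none of the assumptions made in this section.

\begin{Th}\label{th:gmc}
For arbitrary $\cX$ and $\cY$, every channel density $W$, every $R\ge0$ and every $\Gamma>\Gamma_0$, we have $G^*(R,\Gamma|W)=G_{\rm AR}(R,\Gamma|W)$.
\end{Th}

\section{Proof of the Results}

In this section we prove Theorems \ref{th:main} and \ref{th:cc}. Unless stated otherwise, $Y_1,Y_2,\dots$ are i.i.d.\ with law $Q$. The letter $C$ denotes constants that do not depend on $n$ or on the code.

\subsection{Preliminaries}

Set $v_x:=\e^{\delta(x)}\ell_x$, so that $\E_Qv_x=1$. Define
$$
L(x^n):=\prod_tv_{x_t}(Y_t),\qquad \eta_n:=\frac1{\sqrt n}\sum_tb(Y_t),\qquad
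Z(x^n):=\frac{\sqrt n}{M}\e^{\Delta_n-\Delta(x^n)}L(x^n).
$$
Let $V_{x^n}$ be the law with density $L(x^n)$ with respect to $Q^n$. For a code write $Z_m:=Z(x^n(m))$. Since $W^n/Q^n=\e^{n(J+s\Gamma)}(\e^{-\Delta}L)^r$, we have
\begin{equation}\label{eq:norm}
\Pc^{(n)}=(\e^{nR}/M)^{\rho}\,\e^{-r\Delta_n}n^{-r/2}\e^{-nG_{\rm AR}}\;\Xi_n,\qquad \Xi_n:=\E\max_mZ_m^r .
\end{equation}
It therefore suffices to compare $\Xi_n$ with $K\rho!/\rho$. We shall use the identities
\begin{equation}\label{eq:int}
\int_0^\infty rz^{r-1}(1-\e^{-\lambda/z})\,\dd z=\frac{\rho!}{\rho}\lambda^r,\qquad
\int_0^\infty rz^{r-1}\min\{1,\lambda/z\}\,\dd z=\frac{\lambda^r}{\rho},
\end{equation}
and the following lemma, which is proved in Appendix \ref{ap:llt}.

\begin{lm}\label{lm:llt}
Let $u\in\cU$ and $h_n=nR+o(\sqrt n)$. Let $N_n=nP+\sqrt n\,u+o(\sqrt n)$ be compositions with bounded counts outside $\cX_+$.
\begin{itemize}
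\item[a)] Let $x^n$ have composition $N_n$. Under $V_{x^n}$, the law of $(\eta_n,\log L(x^n)-h_n)$, multiplied by $\sqrt n$, converges vaguely to $p_u(\eta)\,\dd\eta\,\dd t$.
\item[b)] Suppose that $N_n$ is supported on $\cX_+$. Let $X^n$ be uniform on the sequences of composition $N_n$ and independent of $Y^n$. For every continuous $F$ with compact support,
$$
\sqrt n\,\E\bigl[L(X^n)F(\log L(X^n)-h_n)\,\big|\,Y^n\bigr]-\frac{p_u(\eta_n)}{\phi(\eta_n)}\int F\ \to\ 0\quad\mbox{in probability.}
$$
\end{itemize}
\end{lm}

\subsection{Codes with a Mixture of Compositions}

{\it Proof of the lower bound in Theorem \ref{th:main}:}
By passing to subsequences, we may assume that the compositions of Property \ref{pr:comp} contain a fixed list $a_1,\dots,a_j$ of letters outside $\cX_+$. The list may be empty.

Fix $u_1,\dots,u_N\in\cU$ and divide the messages into $N$ groups of size $M/N+O(1)$. Draw all codewords independently. A codeword of group $l$ has the composition associated with $u_l$. It carries $a_1,\dots,a_j$ at the positions $(l-1)j+1,\dots,lj$, and its other letters are permuted uniformly. Set $w_l:=\prod_{i=1}^jv_{a_i}(Y_{(l-1)j+i})$. The $w_l$ are i.i.d.\ with mean one.

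In group $l$ we have $Z=\e^{o(1)}\sqrt n\,w_lL'/M$, where $L'$ is the product over the other $n-j$ positions. Condition on $w_l$ and apply Lemma \ref{lm:llt} b) to those positions, with $F(t)$ approximating $\e^{-t}1\{\e^t>z\}$ from below. For each $z>0$ this gives
$$
\sum_m\Pr\{Z_m>z|Y^n\}\ge\frac1{Nz}\sum_{l=1}^Nw_l\frac{p_{u_l}(\eta_n)}{\phi(\eta_n)}-o_{\rm P}(1).
$$
Given $Y^n$, the $Z_m$ are independent. Hence $\Pr\{\max_mZ_m\le z|Y^n\}$ is at most the exponential of minus the left side. Moreover, $\eta_n$ converges in law to a standard normal $\eta$ independent of the $w_l$. Averaging over the ensemble, Fatou's lemma and (\ref{eq:int}) show that the best codes satisfy
$$
\liminf_n\Xi_n\ge\frac{\rho!}\rho\,\E\Bigl[\frac1N\sum_{l=1}^Nw_l\frac{p_{u_l}(\eta)}{\phi(\eta)}\Bigr]^r .
$$
Average this bound over i.i.d.\ $u_l\sim{\cal N}(0,\Sigma^*)$ and let $N\to\infty$. By the law of large numbers and Fatou's lemma, $\liminf_n\Xi_n\ge(\rho!/\rho)\int f^r\phi=K\rho!/\rho$.
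\hfill\IEEEQED

\subsection{First Moment Bounds for an Arbitrary Code}

Fix any sequence of codes. We first remove the codewords whose type is at distance at least $\vep$ from $P$. By Property \ref{pr:K} a) and compactness, there is $\vep'>0$ such that each of them has one of two properties. Either at least $n\vep'$ of its letters lie outside $\cX_+$, or the mean of $\eta_n$ under $V_{x^n}$ has norm at least $2\vep'\sqrt n$.

Let ${\cal T}:=\{|\eta_n|\le\vep'\sqrt n\}$, and let $Z_{\rm far}$ be the sum of $Z_m$ over these codewords. By (C2) and Hoeffding's inequality, $\E[Z_{\rm far};{\cal T}]$ and $\Pr({\cal T}^c)$ are exponentially small. Since $\E Z_{\rm far}\le\sqrt n$, H\"older's inequality gives
$$
\E Z_{\rm far}^r\le(\E[Z_{\rm far};{\cal T}])^r+\Pr({\cal T}^c)^\rho\,n^{r/2}\to0 .
$$
Letting $\vep\to0$ slowly, we may assume that the types of all codewords tend to $P$ uniformly. We keep $M$ in the definition of $Z$.

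Since $\Lambda_0$ is positive definite, there is $x_1\in\cX_+$ such that $\imath(x_1,Y)$ is nondegenerate given $X=x_1$. Its third moment is finite because $\ell_{x_1}$ is bounded. Apply the Berry--Esseen theorem to the positions carrying $x_1$. This gives $V_{x^n}\{\log L(x^n)\in I\}\le C/\sqrt n$ for every codeword and every unit interval $I$. Hence, for large $n$ and all $z>0$,
\begin{equation}\label{eq:tail}
\E\sum_mZ_m1\{z\le Z_m<\e z\}\le C,\qquad \E\,|\{m:Z_m\ge z\}|\le C/z .
\end{equation}

\begin{lm}\label{lm:first}
Let $F\ge0$ be bounded and upper semicontinuous, with compact support in $\mathbb R^d\times(0,\infty)$. Then
$$
\limsup_n\E\sum_mF(\eta_n,Z_m)\le\sup_{u\in\cU}\iint F(\eta,\zeta)\,p_u(\eta)\,\zeta^{-2}\,\dd\zeta\,\dd\eta .
$$
\end{lm}

{\it Proof:}
By a change of measure, the expectation is at most
\begin{equation}\label{eq:one}
\e^{\Delta_n-\Delta(x^n)}\sqrt n\,\E_{V_{x^n}}\bigl[F(\eta_n,Z(x^n))/Z(x^n)\bigr]
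\end{equation}
for some codeword $x^n$. We argue along subsequences. If $\Delta(x^n)\to\infty$, the Berry--Esseen bound shows that (\ref{eq:one}) tends to zero. Suppose that $\Delta(x^n)$ is bounded. By (C2), the counts outside $\cX_+$ are bounded. Write the counts on $\cX_+$ as $nP+\sqrt n\,u_n$. The distance from $u_n$ to $\cU$ tends to zero.

If $|u_n|\to\infty$, then $|\E_{V_{x^n}}\eta_n|\to\infty$ by Property \ref{pr:K} a). Split the positions into two groups, each holding half of the letters $x_1$. For $\eta_n$ to lie in a fixed compact set, the contribution of one group must deviate from its mean by an amount tending to infinity. By Chebyshev's inequality this has probability $o(1)$. Given the outputs in that group, the other group puts $\log Z$ in a fixed bounded interval with probability $O(n^{-1/2})$. So (\ref{eq:one}) again tends to zero.

If $u_n\to u\in\cU$, the bound follows from Lemma \ref{lm:llt} a) with $\zeta=\e^t$.
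\hfill\IEEEQED

For $0<a<a'$ set $\cM:=\{m:a\le Z_m\le a'\}$. A maximum over the empty set is zero.

\begin{lm}\label{lm:marks}
Let $\chi:\mathbb R^d\to[0,1]$ be continuous with compact support. Let $H_1,H_2,\dots$ be i.i.d., positive, integrable and independent of $Y^n$. Then
$$
\limsup_n\E\Bigl[\chi(\eta_n)\max_{m\in\cM}(Z_mH_m)^r\Bigr]\le\frac K\rho\min\Bigl\{(\E H_1)^r,\ \rho!\,(\E H_1)^r+(\E\min\{H_1,H_2\})^r\Bigr\}.
$$
\end{lm}

{\it Proof:}
Set $\psi:=\chi(\eta_n)f(\eta_n)^r$. For $z>0$ and $m\in\cM$, set $\pi_m:=\Pr\{Z_mH_m\ge zf(\eta_n)|Y^n\}$. The expectation equals $\int_0^\infty rz^{r-1}t_n(z)\dd z$, where
$$
t_n(z):=\E\Bigl[\psi\Bigl(1-\prod_{m\in\cM}(1-\pi_m)\Bigr)\Bigr].
$$
By Markov's inequality and (\ref{eq:tail}), $t_n(z)\le C\min\{1,1/z\}$. Put $\lambda:=\E H_1/z$ and $\lambda':=\E\min\{H_1,H_2\}/z$. For any positive $H$ we have $\int_0^\infty\Pr\{\zeta H\ge t\}\zeta^{-2}\dd\zeta=\E H/t$. Hence the central limit theorem, Lemma \ref{lm:first} and (\ref{eq:saddle}) give
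$$
\limsup\E\psi\le K,\qquad\limsup\E\Bigl[\psi\sum\pi_m\Bigr]\le K\lambda,\qquad\limsup\E\Bigl[\psi\sum\pi_m^2\Bigr]\le K\lambda' .
$$
The first two bounds yield $\limsup t_n(z)\le K\min\{1,\lambda\}$. We also have
\begin{align*}
1-\prod(1-\pi_m)&\stackrel{\rm(a)}\le1-\e^{-\sum\pi_m}+\min\Bigl\{1,\sum\pi_m^2\Bigr\}\\
&\stackrel{\rm(b)}\le(1-\e^{-\lambda}-\lambda\e^{-\lambda})+\e^{-\lambda}\sum\pi_m+\min\Bigl\{1,\sum\pi_m^2\Bigr\}.
\end{align*}
Step (a) uses $0\le\e^{-\pi}-1+\pi\le\pi^2$. Step (b) bounds the concave function $1-\e^{-t}$ by its tangent at $\lambda$. All coefficients are nonnegative, so $\limsup t_n(z)\le K(1-\e^{-\lambda})+K\min\{1,\lambda'\}$. The reverse Fatou lemma and (\ref{eq:int}) complete the proof.
\hfill\IEEEQED

\subsection{Replacement of Output Letters}

We now produce the factors $H_m$ from the code itself. Let $B\subseteq\cY_+$ and $B'\subseteq\cY$ have positive $Q$-measure. Assume that there is a constant $\bar g\ge1$ with $v_x(y')/v_x(y)\le\bar g$ for all $x\in\cX$, $y\in B$ and $y'\in B'$.

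Given $Y^n$, a {\it $(B,B')$-move} picks $t$ uniformly among the $n_B$ positions with $Y_t\in B$, and replaces $Y_t$ by an independent $Y'\sim Q(\cdot|B')$. We ignore the event $n_B<nQ(B)/2$, whose probability tends to zero. The move multiplies $Z_m$ by
$$
g_m:=v_{x_t(m)}(Y')/v_{x_t(m)}(Y_t)\in[0,\bar g].
$$
Let $\gamma$ be the law of $v_X(Y')/v_X(Y)$ given $Y\in B$. Its mean is $\sum_xP(x)\E v_x(Y')=1$.

Draw $T$ moves independently given $Y^n$, and let $\Pi_m$ be the product of the $T$ multipliers of $Z_m$. For fixed $T$, the positions are distinct with probability tending to one. In that case let $\tilde Y^n$ be the result of all $T$ moves, so that $Z_m(\tilde Y^n)=Z_m\Pi_m$. Otherwise let $\tilde Y^n=Y^n$.

\begin{lm}\label{lm:move}
Fix $T$, $a>0$ and $\vep>0$.
\begin{itemize}
\item[a)] The total variation distance between the law of $\tilde Y^n$ and $Q^n$ tends to zero.
\item[b)] Let $\varphi$ be continuous. With probability tending to one, every $m$ with $Z_m\ge a$ satisfies $|\E[\varphi(g_m)|Y^n]-\int\varphi\,\dd\gamma|\le\vep$.
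\item[c)] Fix $j\ge1$. With probability tending to one, every set ${\cal F}$ of $j$ messages with $Z_m\ge a$ satisfies
$$
e_{\cal F}(Y^n):=\E\Bigl[\prod_{m\in{\cal F}}g_m\Big|Y^n\Bigr]\ge1-\vep .
$$
\end{itemize}
\end{lm}

{\it Proof:}
We first prove part a). With respect to $Q^n$ and independent uniform positions, $(Y^n,t_1,\dots,t_T)$ has density $(n/n_B)^T\prod_i1_B(Y_{t_i})$. With an $L^1$ error $o(1)$, we may replace $n_B/n$ by $Q(B)$ and keep only distinct positions. Then $\tilde Y^n$ has density $n_{B'}(n_{B'}-1)\cdots(n_{B'}-T+1)/(nQ(B'))^T$, which tends to one in $L^1(Q^n)$.

We next prove part b). The conditional mean is a ratio of two sums of $n$ independent bounded terms. The type of $x^n(m)$ tends to $P$ uniformly in $m$. By Hoeffding's inequality, the event ${\cal E}_m$ that the stated bound fails is therefore exponentially unlikely under $V_{x^n(m)}$, uniformly in $m$. Thus
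$$
\sum_m\Pr(\{Z_m\ge a\}\cap{\cal E}_m)\le a^{-1}\sqrt n\max_mV_{x^n(m)}({\cal E}_m)\to0 .
$$

We finally prove part c). Call an output bad if some ${\cal F}$ violates the claim. This notion does not involve $T$. By part a), it suffices to bound the probability that $\tilde Y^n$ is bad, and we may take $T$ as large as we wish.

Suppose that ${\cal F}$ violates the claim at $\tilde Y^n$. Changing $T$ letters changes $e_{\cal F}$ by $O(1/n)$, uniformly in ${\cal F}$. Hence $e_{\cal F}(Y^n)<1-\vep/2$ for large $n$. Also $Z_m\ge a\bar g^{-T}$ for $m\in{\cal F}$. For any ${\cal F}$ with these two properties, Markov's inequality gives
$$
\Pr\{Z_m\Pi_m\ge a\mbox{ for all }m\in{\cal F}\,|\,Y^n\}\le a^{-j}(1-\vep/2)^T\prod_{m\in{\cal F}}Z_m .
$$
By (\ref{eq:tail}), $\Pr\{\max_mZ_m>T\}\le C/T$ and $\E\sum_mZ_m1\{a\bar g^{-T}\le Z_m\le T\}\le CT$, with $C$ independent of $T$. Therefore $\sum_mZ_m1\{Z_m\ge a\bar g^{-T}\}\le T^2$ outside an event of probability $C/T$. Summing over ${\cal F}$, we obtain
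$$
\limsup_n\Pr\{Y^n\mbox{ is bad}\}\le C/T+a^{-j}T^{2j}(1-\vep/2)^T .
$$
Letting $T\to\infty$ proves the claim.
\hfill\IEEEQED

\subsection{Comparison with Independent Multipliers}

We use two kinds of moves. For each kind we define a class of {\it admissible} laws of vectors $(g_1,\dots,g_N)$, a positive random variable $U$, and a number $\kappa$.

{\it Case 1.} Let $B=B'$ be a $\tau$-cell with $\tau\le1/16$. After shrinking $B$, we may assume that all $v_x$ are bounded above and away from zero on it. Then $\gamma$ is supported on $[\e^{-\tau},\e^\tau]$ and has a variance $\sigma^2\in(0,1)$. A law is admissible if its marginals are $\gamma$ and $\E g_ig_j\ge1$ for $i\ne j$. We set
$$
\beta:=\tau^{-1/4},\qquad\Pr\{U\le t\}:=\exp(-t^{-\beta}),\qquad\kappa:=1+C_0\sqrt\tau\,\sigma^2,
$$
where $C_0$ is a sufficiently large absolute constant.

{\it Case 2.} Let $\cX=\{0,1\}$. Let $B,B',B''$ be level sets of positive measure on which the log-likelihood ratio equals $\lambda_0,\lambda_1,\lambda_2$, respectively. Here $\lambda_0$ lies strictly between $\lambda_1$ and $\lambda_2$, and only $\lambda_2$ may be infinite. The multipliers of a $(B,B')$-move and of a $(B,B'')$-move are functions $g(x)$ and $\tilde g(x)$ of the code letter $x$ at the chosen position. Since $g$ is injective, $g_j$ determines the corresponding value $\tilde g_j$. A law is admissible if its marginals are $\gamma$ and $\E\prod_{j\in{\cal F}}\tilde g_j\ge1$ for every ${\cal F}$. We choose any finite $\beta$ with $0<\beta\le|\lambda_2-\lambda_0|/|\lambda_1-\lambda_0|$ and set
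$$
\Pr\{U\le t\}:=\min\{1,t^\beta\},\qquad\kappa:=1 .
$$

In both cases let $H_1,H_2,\dots$ be independent copies of the product of $U$ and $T$ independent variables with law $\gamma$.

\begin{lm}\label{lm:comp}
Let $(\Pi_1,\dots,\Pi_N)$ be the componentwise product of $T$ independent vectors with an admissible law. For all $z_1,\dots,z_N>0$,
$$
\E\max_j(z_j\Pi_j)^r\le\frac{\kappa^T}{\E U^r}\,\E\max_j(z_jH_j)^r .
$$
\end{lm}

{\it Proof:}
Let $g$ be an admissible vector, let $g'$ have independent components with law $\gamma$, and let the $U_j$ be independent copies of $U$. Products of vectors are taken componentwise.

We first treat Case 1. Set $\Psi(z):=(\sum_jz_j^\beta)^{r/\beta}$, $w_j:=z_j^\beta/\sum_iz_i^\beta$ and $\alpha_j:=g_j-1$. For $t\in[0,1]$ set $S(t):=\sum_jz_j^\beta(1+t\alpha_j)^\beta$ and $\psi(t):=S(t)^{r/\beta}$. Then
$$
\psi'(0)=r\Psi(z)\sum_jw_j\alpha_j,\qquad
\psi''(0)=r\Psi(z)\Bigl[(\beta-1)\sum_jw_j\alpha_j^2-(\beta-r)\Bigl(\sum_jw_j\alpha_j\Bigr)^2\Bigr].
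$$
We have $\E\psi'(0)=0$. Since $\E\alpha_i\alpha_j\ge0$, the mean of $\psi''(0)$ is no larger for $g$ than for $g'$.

As $\beta\ge2$ and $\beta\tau\le1$, we have $|S^{(i)}(t)|/S(t)\le C\beta^i\sum_jw_j|\alpha_j|^i$ for $i=1,2,3$, with $C$ absolute. The chain rule and Jensen's inequality then give
$$
|\psi'''(t)|\le C\beta^2\Psi(z)\sum_jw_j|\alpha_j|^3 .
$$
The mean of the right side is at most $C\beta^2\tau\sigma^2\Psi(z)$, for both $g$ and $g'$. Since $\Psi(z)\le\e^\tau\Psi(zg')$, Taylor's formula yields $\E\Psi(zg)\le\kappa\,\E\Psi(zg')$.

Replace the $T$ factors one at a time, conditioning on the others. The claim follows because $\max_jz_j^r\le\Psi(z)$, and because $\max_j(z_jU_j)^r$ has the same law as $\Psi(z)U^r$.

We next treat Case 2. Name the two letters so that $g(x_+)>g(x_-)$. By the choice of $\beta$,
$$
\tilde g(x_+)/\tilde g(x_-)=\e^{-|\lambda_2-\lambda_0|/r}\le\e^{-\beta|\lambda_1-\lambda_0|/r}=[g(x_+)/g(x_-)]^{-\beta}.
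$$
For $t>0$ set $\varphi_j(x):=\Pr\{z_jg(x)U\le t\}=\min\{1,[t/(z_jg(x))]^\beta\}$. The ratio $\varphi_j(x_+)/\varphi_j(x_-)$ lies between $\tilde g(x_+)/\tilde g(x_-)$ and $1$. Hence $\varphi_j$ is a nonnegative linear combination of $1$ and $\tilde g$. Expanding $\prod_j\varphi_j$ and using admissibility together with $\E\tilde g_j=1$, we obtain
$$
\Pr\{\max_jz_jg_jU_j\le t\}\ge\Pr\{\max_jz_jg_j'U_j\le t\}.
$$
Replacing the $T$ factors one at a time gives $\E\max_j(z_j\Pi_jU_j)^r\le\E\max_j(z_jH_j)^r$. Keeping only an index that maximizes $z_j\Pi_j$ shows that the left side is at least $\E U^r\,\E\max_j(z_j\Pi_j)^r$.
\hfill\IEEEQED

\begin{pro}\label{pro:conv}
Every sequence of codes satisfies $\limsup_n\Xi_n\le K/\rho$. In Cases 1 and 2 it also satisfies, for every $T$,
\begin{equation}\label{eq:conv}
\limsup_n\Xi_n\le\frac K\rho\,\kappa^T\,\frac{(\E U)^r}{\E U^r}\Bigl[\rho!+\Bigl(\int\sqrt g\,\gamma(\dd g)\Bigr)^{2Tr}\Bigr].
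\end{equation}
\end{pro}

{\it Proof:}
Fix $\vep>0$. By (\ref{eq:tail}) there is $z_0$ with $\Xi_n\le\E\min\{z_0,\max_mZ_m\}^r+\vep$. Choose $a$ with $(a\bar g^T)^r\le\vep$. By (\ref{eq:tail}) and the tightness of $\eta_n$, we can then choose $a'$, $N$ and $\chi$ so that the event
$$
{\cal A}:=\{\max_mZ_m\le a',\ |\cM|\le N,\ \chi(\eta_n)=1\}
$$
satisfies $z_0^r\Pr({\cal A}^c)\le\vep$ for large $n$.

On ${\cal A}$, the conditional law of $(g_m)_{m\in\cM}$ given $Y^n$ lies in a fixed weakly compact set. In this set the admissible laws are defined by continuous constraints. By compactness, a law that nearly satisfies a suitable finite number of those constraints is close to an admissible law. Lemma \ref{lm:move} b) and c) thus show that the distance to the admissible laws tends to zero in probability on ${\cal A}$. In Case 2, part c) is applied to the $(B,B'')$-move.

The left side in Lemma \ref{lm:comp} is uniformly continuous in the law and in $z_j\in[a,a']$. We therefore have
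\begin{align*}
\Xi_n&\stackrel{\rm(a)}\le\E\min\{z_0,\max_mZ_m(\tilde Y^n)\}^r+\vep+o(1)\\
&\stackrel{\rm(b)}\le\E\Bigl[\max_{m\in\cM}(Z_m\Pi_m)^r;{\cal A}\Bigr]+3\vep+o(1)\\
&\stackrel{\rm(c)}\le\frac{\kappa^T}{\E U^r}\E\Bigl[\chi(\eta_n)\max_{m\in\cM}(Z_mH_m)^r\Bigr]+3\vep+o(1).
\end{align*}
Step (a) uses Lemma \ref{lm:move} a). Step (b) uses the choice of $a$ and ${\cal A}$. Step (c) uses Lemma \ref{lm:comp} given $Y^n$.

Now (\ref{eq:conv}) follows from Lemma \ref{lm:marks}, because $\E H_1=\E U$ and
$$
\E\min\{H_1,H_2\}\le(\E\sqrt{H_1})^2\le\E U\Bigl(\int\sqrt g\,\gamma(\dd g)\Bigr)^{2T}.
$$
The same truncation without any move, followed by Lemma \ref{lm:marks} with $H_m=1$, gives the first claim.
\hfill\IEEEQED

{\it Proof of the upper bounds in Theorem \ref{th:main}:}
Part a) follows from (\ref{eq:norm}), the first claim of Proposition \ref{pro:conv}, and $\rho!>0.8856$.

For part b), use Case 1 with $\tau\in(\tau_W,1/16]$. We have
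$$
\int\sqrt g\,\dd\gamma=1-\frac12\int(\sqrt g-1)^2\dd\gamma\le1-\sigma^2/10 .
$$
Take $T:=\lceil3\log(1/\tau)/(r\sigma^2)\rceil$. Then the last term in the bracket of (\ref{eq:conv}) is at most $\sqrt\tau$, and $\kappa^T\le1+C_\rho\sqrt\tau\log(1/\tau)$. Since $\E U^t=(-t/\beta)!$ for $t<\beta$, the terms of order $1/\beta$ cancel in $r\log\E U-\log\E U^r$. Hence $(\E U)^r/\E U^r\le1+C\beta^{-2}=1+C\sqrt\tau$. Letting $\tau\downarrow\tau_W$ proves part b).

For part c), suppose first that the support of the log-likelihood ratio has a finite accumulation point. Then $\tau_W=0$ and part b) applies. Otherwise all its finite points are atoms, and by (C3) there are at least three of them. In Case 2 the law $\gamma$ is nondegenerate, so $\int\sqrt g\,\dd\gamma<1$. Letting $T\to\infty$ in (\ref{eq:conv}) gives
$$
\limsup_n\frac{\Pc^*(n)}{\Phi_n}\le\frac{(\E U)^r}{\E U^r}=\frac{1+r/\beta}{(1+1/\beta)^r}\le1+\frac{r\rho}{2\beta^2}\le1+\frac1{8\beta^2}.
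$$
If an infinite value has positive probability, take it as $\lambda_2$. Then $\beta$ is arbitrary.

Otherwise take any $k'\ge3$ atoms and consider the smallest gap between consecutive ones. One side of this gap contains at least $\lfloor(k'-1)/2\rfloor$ other gaps. Let $\lambda_0$ be the endpoint of the gap on that side, $\lambda_1$ its other endpoint, and $\lambda_2$ the extreme atom on that side. Then $\beta=\lfloor(k'-1)/2\rfloor$ is allowed. Take $k'=k$, or let $k'\to\infty$ if $k=\infty$.
\hfill\IEEEQED

{\it Proof of Theorem \ref{th:cc}:}
The upper bounds above use only two facts about $f$ and $K$. The function $f$ is positive and continuous, and (\ref{eq:saddle}) holds for the limit points $u$ that arise in the proof of Lemma \ref{lm:first}. For constant composition codes we may pass to a subsequence with at most one such $u$. We take $u=0$ if there is none.

With $f=p_u/\phi$, both integrals in (\ref{eq:saddle}) equal $\int\phi^\rho p_u^r\le K(0)$. Thus the upper bounds hold with $K(0)$ in place of $K$. The lower bound of Theorem \ref{th:main}, Property \ref{pr:K} c), and $\dim\cU\ge|\cX_+|-2$ complete the proof.
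\hfill\IEEEQED

\section{Optimality of the Gaussian Mixture}\label{sec:K}

In this section we prove Property \ref{pr:K}. Let $e_X$ be the vector of indicators of all but one of the letters of $\cX_+$. We identify a zero-sum vector $u$ with its corresponding coordinates. Let $({\sf u},\eta,{\sf s})$ be a centered Gaussian vector with the covariance of $(e_X,b(Y),\imath(X,Y))$.

Every function of $X$ is affine in $e_X$. Hence, given ${\sf u}=u$, the pair $(\eta,{\sf s})$ has law ${\cal N}(Du,\Lambda_0)$. By the choice of $b$, the vector $\E[(e_X,\imath)|Y]$ is affine in $b(Y)$. Hence, given $\eta$, the pair $({\sf u},{\sf s})$ has covariance
$$
\Lambda_1:=\E\,\Cov((e_X,\imath)|Y).
$$
A suitable multiple of a nonzero null vector of $\Lambda_1$ would violate (C3). So $\Lambda_1$ is positive definite. Since $\Cov(\eta)=I$, the whole Gaussian vector is nondegenerate, and so is $\Lambda_0$. Writing ${\sf p}$ for its densities, Bayes' rule gives
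\begin{equation}\label{eq:bayes}
{\sf p}_{{\sf u},{\sf s}|\eta}(u,0|\eta)/{\sf p}_{\sf u}(u)=p_u(\eta)/\phi(\eta).
\end{equation}

{\it Proof of Property \ref{pr:K}:}
We first finish part a). If $\sum_xu(x)=0$, then $\sum_xu(x)\ell_x$ lies in the span of $b$. Its coordinate vector is $\sum_xu(x)\E[b|X=x]$. Injectivity thus follows from (C1).

The matrices $\Lambda_0+D\Sigma D^{\sf T}$ dominate $\Lambda_0$, and $D$ is injective on $\cU$. Hence their determinant $\sigma_\Sigma^2\det A_\Sigma$ tends to infinity with $\|\Sigma\|$. Each eigenvalue $\alpha$ of $A_\Sigma$ contributes the factor $\alpha^{\rho/2}(\rho\alpha+r)^{-1/2}$ to (\ref{eq:K}). This factor is at most one and vanishes as $\alpha\to\infty$. So $K(\Sigma)\to0$ as $\|\Sigma\|\to\infty$, and the supremum is attained.

We next prove part b). The function $p_\Sigma$ is $(2\pi\sigma_\Sigma^2)^{-1/2}$ times the density of ${\cal N}(0,A_\Sigma)$. Gaussian integration gives $K(\Sigma)=\int\phi^\rho p_\Sigma^r$, which proves the equality in (\ref{eq:saddle}).

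Write $A:=A_{\Sigma^*}$. The function $f^{-\rho}$ is proportional to $\exp(\eta^{\sf T}E\eta)$ with $E:=\frac\rho2(A^{-1}-I)$. We have $2E\prec A^{-1}\preceq A_0^{-1}$. Therefore
$$
h(u):=\int f^{-\rho}p_u=h(0)\e^{{\sf q}(u,u)}
$$
is finite, where ${\sf q}$ is a symmetric bilinear form on $\cU$. For $\tilde u\sim{\cal N}(0,\Sigma^*)$ we have $\E h(\tilde u)=K$.

Consider a feasible path $\Sigma_t=\Sigma^*+t\Sigma'$ with small $t\ge0$, and let $\tilde u_t\sim{\cal N}(0,\Sigma_t)$. The Gaussian integrals converge uniformly near $t=0$, so
$$
0\ge\frac{\dd}{\dd t}K(\Sigma_t)\Big|_{t=0}=r\frac{\dd}{\dd t}\int f^{-\rho}p_{\Sigma_t}\Big|_{t=0}=r\frac{\dd}{\dd t}\E h(\tilde u_t)\Big|_{t=0}.
$$
The choice $\Sigma'=uu^{\sf T}$ gives $\E[h(\tilde u)\{{\sf q}(u,u)+2{\sf q}(\tilde u,u)^2\}]\le0$. Thus ${\sf q}(u,u)\le0$ on $\cU$. The choice $\Sigma'=-\Sigma^*$ gives $\E[h(\tilde u){\sf q}(\tilde u,\tilde u)]\ge0$. Thus ${\sf q}(\tilde u,\tilde u)=0$ almost surely. It follows that $h(u)\le h(0)=\E h(\tilde u)=K$.

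We finally prove part c). The function $\phi(\eta)^\rho p_u(\eta)^r$ is log-concave and even in $(\eta,u)$. Its integral over $\eta$ is then log-concave and even in $u$, so it is largest at $u=0$.

Suppose that $\dim\cU\ge2$ and that $\Sigma^*=0$ is optimal. Choose $0\ne u\in\cU$ with $Du=(\eta_0,0)$. Then $\eta_0\ne0$ by part a), and $p_u(\eta)=p_0(\eta-\eta_0)$. Since $A_0\preceq\E\,\Cov(b|X)$, we have
$$
A_0^{-1}-I\succeq I-A_0\succeq\Cov(\E[b|X]).
$$
The vector $\eta_0$ lies in the range of the last matrix, so $\eta_0^{\sf T}E\eta_0>0$. As $p_0$ is even,
$$
h(u)=\e^{\eta_0^{\sf T}E\eta_0}\int f^{-\rho}(\eta)p_0(\eta)\cosh(2\eta_0^{\sf T}E\eta)\,\dd\eta>h(0)=K .
$$
This contradicts part b).
\hfill\IEEEQED

\section{Extension to General Memoryless Channels}

In this section we deduce Theorem \ref{th:gmc} from Theorem \ref{th:oh} by finite approximation. We regard (\ref{eq:J}) as a function of $(s,\rho)$, with $s$ in place of $\mu\rho$. It is convex in $(s,\rho)$. Indeed, for finitely supported $q$, the logarithm of the integrand is the perspective of a log-sum-exp function, and integration preserves log-convexity.

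{\it Proof of Theorem \ref{th:gmc}:}
The supremum over $q$ in (\ref{eq:G}) may be restricted to finitely supported $q$. To see this, replace $q$ by the empirical measure of a sample from $q$, and use the law of large numbers and Fatou's lemma.

Fix $x_0$ with $c(x_0)<\Gamma$. Let $\alpha=({\cal F},{\cal B})$ range over the finite sets ${\cal F}\subseteq\cX$ containing $x_0$ and the finite measurable partitions ${\cal B}$ of $\cY$. Order these pairs by inclusion and refinement. Let $W_\alpha$ be the corresponding DMC.

Put $\bar W:=\sum_{x\in{\cal F}}W(\cdot|x)$. Then $W_\alpha$ is equivalent to the channel with density $W(B|x)\bar W(y)/\bar W(B)$ for $y\in B\in{\cal B}$. By quantizing the bounded ratios $W(y|x)/\bar W(y)$, we can bring this density within any $\vep>0$ of $W(\cdot|x)$ in $L^1$, for all $x\in{\cal F}$.

Let $h_\alpha(s,\rho):=\rho R-s\Gamma-\max_qJ(q|W_\alpha)$. For $\rho<1$, the quantity $\max_qJ(q|W_\alpha)$ is within $(1-\rho)\log|{\cal F}|$ of $\log\sum_B\max_{x\in{\cal F}}W(B|x)\e^{-sc(x)}$. So $h_\alpha$ extends to a continuous concave function on $[0,\infty)\times[0,1]$. It satisfies
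\begin{equation}\label{eq:h}
h_\alpha(0,0)=0,\qquad h_\alpha(s,\rho)\le\rho R-s(\Gamma-c(x_0)).
\end{equation}
By Theorem \ref{th:oh} and (\ref{eq:h}), $G^*(R,\Gamma|W_\alpha)$ is the maximum of $h_\alpha$ over a compact rectangle that does not depend on $\alpha$.

For $q$ supported on ${\cal F}$, the integrand in (\ref{eq:J}) is a seminorm of $(W(y|x))_{x\in{\cal F}}$ that is dominated by the $\ell^1$ norm. By the triangle inequality, $h_\alpha$ decreases in $\alpha$. By the $L^1$ approximation above, its limit $h$ equals $\rho R-s\Gamma-\sup_qJ(q|W)$ for $\rho<1$.

The sets $\{h_\alpha\ge\inf_{\alpha'}\max h_{\alpha'}\}$ are nonempty, compact and decreasing. They have a common point, so $\inf_\alpha\max h_\alpha=\max h$. By (\ref{eq:h}) and concavity, $h(s,0)\le h(0,0)=0$ and $h(ts,t)\ge t\,h(s,1)$ for $0<t<1$. Thus the edges $\rho=0$ and $\rho=1$ add nothing to the supremum in (\ref{eq:G}). We conclude that
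\begin{equation}\label{eq:inf}
\inf_\alpha G^*(R,\Gamma|W_\alpha)=G_{\rm AR}(R,\Gamma|W).
\end{equation}

Every code and decoder for $W_\alpha$ can be used on $W$. Hence (\ref{eq:inf}) gives $G^*\le G_{\rm AR}$. Conversely, a code for $W$ uses finitely many letters. Choose $\alpha$ containing them, with $L^1$ error at most $\vep$. Then
$$
\Pc^{(n)}\le\e^{-nG^*(R,\Gamma|W_\alpha)}+n\vep\le\e^{-nG_{\rm AR}(R,\Gamma|W)}+n\vep .
$$
Letting $\vep\to0$ gives $G^*\ge G_{\rm AR}$.
\hfill\IEEEQED

\appendices
\section{Proofs of Properties \ref{pr:tilt} and \ref{pr:comp}}\label{ap:pr}

{\it Proof of Property \ref{pr:tilt}:}
The function $\rho R-s\Gamma-J(q|W)$ is continuous, concave in $(s,\rho)$ and convex in $q$. Apply the minimax theorem on a compact convex neighborhood of the optimal $(s,\rho)$ in $[0,\infty)\times(0,1)$. We obtain a maximizer $P$ of $J$ such that $(s,\rho)$ is also locally optimal with $q=P$ held fixed.

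Moving mass from $P$ to a letter $x$ cannot increase $\e^J$. By monotone convergence, the one-sided derivative in this direction is $+\infty$ if $W(\cdot|x)$ charges $\{Q=0\}$. Otherwise it is $r\e^J(\E_Q\ell_x-1)$. Together with $\sum_xP(x)\ell_x=1$, this proves part a).

Since $\ell_x\le1/P(x)$ on $\cX_+$, we may differentiate $J(P|W)$ under the integral. This gives $\partial_sJ=-\E c(X)$ and $\partial_\rho J=\E\,\imath(X,Y)$. The first order conditions prove part b).
\hfill\IEEEQED

{\it Proof of Property \ref{pr:comp}:}
Round $nP+\sqrt n\,u$ to a composition on $\cX_+$. If $\mu=0$, it obeys the cost constraint for large $n$ by (C2), and it has $\Delta=0$. If $\mu>0$, its cost is $n\Gamma+O(1)$. Consider the group generated by the differences of $c$ on $\cX_+$.

If this group is trivial, the cost is exactly $n\Gamma$. If it is dense, then for each $\vep>0$ a bounded number of letter changes within $\cX_+$ brings the cost into $[n\Gamma-\vep,n\Gamma]$. Letting $\vep\to0$ slowly gives $\Delta\to0$.

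Otherwise the group is $h\mathbb Z$ with $h>0$. A bounded number of changes brings the cost into $(n\Gamma-h,n\Gamma]$, so $\Delta_n$ is bounded. By (C2), a composition attaining $\Delta_n$ has bounded counts outside $\cX_+$, and its cost is $n\Gamma+O(1)$. Its part on $\cX_+$ is thus within bounded distance of $nP+\cU$. The space $\cU$ is defined by integer equations, so its integer points form a lattice of full rank in it. Adding a suitable lattice point gives $nP+\sqrt n\,u+O(1)$ without changing the cost or $\Delta$.
\hfill\IEEEQED

\section{Proof of Lemma \ref{lm:llt}}\label{ap:llt}

We use the following form of the classical local limit argument of Stone \cite{St}. Let $(S_n,\eta_n)$ take values in $(\mathbb Z^j\times\mathbb R)\times\mathbb R^l$, where $j,l\ge0$. Assume the following.
\begin{itemize}
\item[i)] The pair $(S_n/\sqrt n,\eta_n)$ converges in law to a nondegenerate Gaussian with density $p$.
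\item[ii)] For each $A>0$ and $\omega\in\mathbb R^l$ there is $c_1>0$ such that, for large $n$,
$$
|\E\e^{{\rm i}\theta\cdot S_n+{\rm i}\omega\cdot\eta_n}|\le\e^{-c_1n|\theta|^2}\quad\mbox{on }[-\pi,\pi]^j\times[-A,A].
$$
\end{itemize}
Then $n^{(j+1)/2}$ times the law of $(S_n,\eta_n)$ converges vaguely to the product of counting measure, Lebesgue measure and $p(0,\eta)\dd\eta$.

Indeed, let $F$ be continuous and integrable on $\mathbb Z^j\times\mathbb R$, with a compactly supported Fourier transform. Fourier inversion, the substitution $\theta\to\theta/\sqrt n$ and dominated convergence give
$$
n^{(j+1)/2}\E[F(S_n)\e^{{\rm i}\omega\cdot\eta_n}]\to\int F\cdot\int\e^{{\rm i}\omega\cdot\eta}p(0,\eta)\,\dd\eta .
$$
There is a strictly positive such $F$: take a positive summable sequence times the sum of two Fej\'er kernels with incommensurable widths. Apply the last display to this $F$ multiplied by an arbitrary character. L\'evy's continuity theorem then gives the claim.

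{\it Proof of part a):}
Take $j=0$ and $S_n=\log L(x^n)-h_n$. The central limit theorem gives i) with limit ${\cal N}(Du,\Lambda_0)$, up to the order of the coordinates. The boundedly many letters outside $\cX_+$ do not affect this limit. Consider
$$
\prod_{x\in\cX_+}\bigl|\E[\e^{{\rm i}\theta\imath+{\rm i}\omega'\cdot b}|X=x]\bigr| .
$$
Near the origin this product is at most $\e^{-c_2(\theta^2+|\omega'|^2)}$ for some $c_2>0$, because $\Lambda_0$ is positive definite. For $\theta\ne0$ and $\omega'=0$ it is less than one by (C3). Each letter of $\cX_+$ fills a positive fraction of the positions. Continuity, with $\omega'=\omega/\sqrt n$, therefore gives ii).

{\it Proof of part b):}
Given $Y^n$, let $\tilde X_1,\dots,\tilde X_n$ be independent with laws $P(x)\ell_x(Y_t)$, and let $\tilde N$ be their composition. Then
\begin{equation}\label{eq:q}
\E[L(X^n)F(\log L(X^n)-h_n)|Y^n]=\frac{\E[1\{\tilde N=N_n\}F(\log L(\tilde X^n)-h_n)|Y^n]}{P^n\{\mbox{the composition is }N_n\}} .
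\end{equation}
Let $j=|\cX_+|-1$. By Stirling's formula, the denominator is $(1+o(1))n^{-j/2}{\sf p}_{\sf u}(u)$. For the numerator take $l=0$ and $S_n=(\tilde N-N_n,\log L(\tilde X^n)-h_n)$, omitting one count.

Given $Y_t=y$, the summand $(e_{\tilde X_t},\imath(\tilde X_t,y))$ has third moments bounded uniformly in $y$. Let $\varphi_y$ be its characteristic function. Almost surely, the average of the conditional covariances tends to $\Lambda_1$. Also
$$
\Bigl|\prod_t\varphi_{Y_t}(\theta)\Bigr|^2\le\exp\Bigl\{-\sum_t(1-|\varphi_{Y_t}(\theta)|^2)\Bigr\}.
$$
Near the origin, Taylor's formula bounds the sum from below by a positive multiple of $n|\theta|^2$. By equicontinuity and the law of large numbers, the sum divided by $n$ almost surely converges to $1-\E|\varphi_Y(\theta)|^2$, uniformly on compact sets. By (C3) this limit is positive at every nonzero $\theta\in[-\pi,\pi]^j\times\mathbb R$. Thus ii) holds for almost every output sequence.

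Along any subsequence with $\eta_n\to\eta$, Lyapunov's theorem gives i). The limit is the law of $({\sf u}-u,{\sf s})$ given $\eta$. By (\ref{eq:bayes}), $\sqrt n$ times (\ref{eq:q}) then tends to $[p_u(\eta)/\phi(\eta)]\int F$. Hence, for every $A$, the difference in part b) multiplied by $1\{|\eta_n|\le A\}$ tends to zero almost surely. Since $\eta_n$ is tight, the claim follows.
\hfill\IEEEQED

\end{document}
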